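\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Proof of the Rate Region for Key Generation from Correlated Sources and a Secure Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Cao and Kang on one-way secret key generation from finite memoryless sources, with a public link and a secure link of limited rates. As in their proof, secrecy is measured per source symbol, the key is nearly uniform, and the sender may randomize. Achievability follows from one elementary decoding lemma, applied in the same way to the receiver and to the eavesdropper. The secure message is a hash just long enough to let the receiver decode. The key is a hash just long enough to let the eavesdropper decode, and the chain rule then shows that it is uniform and secret. The proof needs no typical sets, no superposition codebook, no separate secrecy lemma and no case distinction.
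\end{abstract}

\section{Introduction}
The study of secret key generation from correlated sources began with Ahlswede and Csisz\'ar \cite{AC} and Maurer \cite{Maurer}. Alice and Bob try to turn their observations into a shared key, while Eve holds an observation of her own and hears their public discussion. The one-way capacity was determined in \cite{AC}, and Csisz\'ar and Narayan \cite{CN} extended it to a public link of limited rate. Cao and Kang \cite{CK} added a rate-limited link that Eve cannot hear, and characterized the trade-off between the key rate and the two link rates. Their scheme, used again by Xu and Cao \cite{XC}, is a superposition code with nested bins. Bassi, Piantanida and Shamai \cite[Remark 4]{BPS} recover the direct part from a theorem on noisy wiretap channels. The inner bound of Bunin et al.\ \cite{Bunin} for channels with state also covers public and secure links.

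In this paper, we prove the theorem of \cite{CK} by treating Bob and Eve symmetrically. After a normalization, the rate conditions become two equations of the same form, one for each of them, in which the secure message and the key play the same role. A single decoding lemma then gives reliability, secrecy and uniformity. Besides this lemma, which we prove, we use only basic properties of entropy, the inequalities of Fano and Chebyshev, and Carath\'eodory's theorem.

The tools are known. We sample by the finite-alphabet form of the Poisson functional representation of Li and El Gamal \cite{LE}. Our lemma is a variant of the Wyner--Ziv code that Li and Anantharam derive from their Poisson matching lemma \cite[Lemma 1 and Theorem 3]{LA}, and Hentil\"a, Shkel and Koivunen \cite{HSK} have applied Poisson matching to rate-limited key generation. Taking all messages to be hashes of i.i.d.\ auxiliary sequences is the viewpoint of Yassaee, Aref and Gohari \cite{YAG}. Bounding equivocation through a hypothetical decoder for Eve goes back to Wyner \cite{Wyner}. Our contribution is the symmetric scheme and its short analysis. The converse is a condensed version of the one in \cite{CK}, with the same auxiliary variables and with the passage to the limit supplied.

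\section{System Model and Main Result}
Let $(X^n,Y^n,Z^n)$ consist of $n$ independent copies of a triple $(X,Y,Z)$ with finite alphabets. The three sequences are held by Alice, Bob and Eve, in that order. Alice also has private randomness $\Omega$, independent of the sources. A code specifies three functions of $(X^n,\Omega)$: a public message $M_1$, a secure message $M_2$ and a key $K$, with values in sets of sizes $L_1$, $L_2$ and $J$. It also specifies Bob's estimate $\hat K$, a function of $(Y^n,M_1,M_2)$. Logarithms are to base $2$.

We call a nonnegative triple $(R_K,R_1,R_2)$ achievable if, for each $\epsilon>0$, a code of some length $n$ satisfies
\begin{align}
\Pr\{\hat K\ne K\}&\le\epsilon,\label{err}\\
I(K;Z^n,M_1)&\le n\epsilon,\label{leak}\\
\log J&\ge n(R_K-\epsilon),\label{size}\\
\log L_j&\le n(R_j+\epsilon),\quad j=1,2,\label{links}\\
H(K)&\ge\log J-n\epsilon.\label{unif}
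\end{align}

The printed definition in \cite{CK} omits (\ref{unif}) and $\Omega$, but the proof there relies on both: its converse starts from $nR_K\le H(K)$, and its encoder draws part of the key at random. The theorem also needs both. Without (\ref{unif}), a constant key would achieve every rate. With (\ref{unif}) but without $\Omega$, a constant $X$ would give no key, although the region below contains $R_K=R_2$. Both conventions are explicit in \cite{BPS}.

\begin{Theorem}[Cao and Kang \cite{CK}]\label{main}
In the model above, $(R_K,R_1,R_2)$ is achievable if and only if there are finite-valued $T$ and $U$ with $T\to U\to X\to(Y,Z)$ a Markov chain and
\begin{align}
R_K&\le I(U;Y|T)-I(U;Z|T)+R_2,\label{t1}\\
R_1+R_2&\ge I(U;X|Y),\label{t2}\\
R_1&\ge I(T;X|Y).\label{t3}
\end{align}
\end{Theorem}

\section{The Converse}
Take a code satisfying (\ref{err})--(\ref{unif}) with $\epsilon\le1/2$, and put $W=(K,M_1,M_2)$. By Fano's inequality, $H(K|Y^n,M_1,M_2)\le h_b(\epsilon)+\epsilon\log J$, where $h_b$ is the binary entropy. Together with (\ref{unif}), this gives
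\[
(1-\epsilon)\log J\le H(Y^n,M_1,M_2)+1+n\epsilon,
\]
so $\frac1n\log J$ is bounded uniformly in $n$ and $\epsilon$. Hence, for some $\delta$ that tends to $0$ with $\epsilon$,
\begin{align}
H(W|Z^n,M_1)&\ge n(R_K-\delta),\label{c1}\\
H(W|Y^n,M_1)&\le n(R_2+\delta),\label{c2}\\
H(M_1|Y^n)&\le n(R_1+\delta),\label{c3}
\end{align}
where (\ref{c1}) uses (\ref{leak}), (\ref{size}) and (\ref{unif}); (\ref{c2}) uses Fano's bound and (\ref{links}); and (\ref{c3}) uses (\ref{links}).

Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Write $N_i=(Y^{i-1},Z_{i+1}^n)$, identify $(X,Y,Z)$ with $(X_Q,Y_Q,Z_Q)$, and set
\[
T=(M_1,N_Q,Q),\qquad U=(W,N_Q,Q).
\]
Then $T$ is a function of $U$. Moreover, $(W,N_i)$ is a function of $X_i$ and of variables independent of $(X_i,Y_i,Z_i)$. So $T\to U\to X\to(Y,Z)$ is a Markov chain.

For the key rate, we telescope as in \cite[Lemma 17.12]{CsK}:
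\begin{align}
n&[I(U;Y|T)-I(U;Z|T)]\nonumber\\
&=\sum_{i=1}^n\big[H(W|M_1,Y^{i-1},Z_i^n)-H(W|M_1,Y^i,Z_{i+1}^n)\big]\nonumber\\
&=H(W|M_1,Z^n)-H(W|M_1,Y^n)\nonumber\\
&\ge n(R_K-R_2-2\delta).\label{c4}
\end{align}

For the link rates, let $D$ be either $M_1$ or $W$. Then
\begin{align}
H(X^n|D,Y^n)&=\sum_{i=1}^nH(X_i|D,Y^n,X_{i+1}^n,Z_{i+1}^n)\label{c5}\\
&\le nH(X|Y,D,N_Q,Q),\nonumber
\end{align}
where (\ref{c5}) is the chain rule with $Z_{i+1}^n$ inserted. The insertion changes nothing because, given $(X_{i+1}^n,Y_{i+1}^n)$, the sequence $Z_{i+1}^n$ is independent of $(X^n,Y^n,\Omega)$. Thus
\[
H(D|Y^n)\ge I(D;X^n|Y^n)\ge nI(D,N_Q,Q;X|Y).
\]
Using (\ref{c3}) for $D=M_1$, and the sum of (\ref{c2}) and (\ref{c3}) for $D=W$, we obtain (\ref{t3}) and (\ref{t2}) to within $2\delta$. By (\ref{c4}), the same holds for (\ref{t1}).

To let $\epsilon\to0$, we bound the alphabets. Carath\'eodory's theorem says that a convex combination of points of $\mathbb R^d$ is a convex combination of at most $d+1$ of them. First change the weights $p(t)$, keeping $p(u,x,y,z|t)$. At most $|\mathcal X|+3$ values of $T$ suffice to preserve $p(x)$, $H(X|Y,T)$, $H(X|Y,U)$ and $I(U;Y|T)-I(U;Z|T)$. Next, for each remaining $t$, change the weights $p(u|t)$, keeping $p(x,y,z|u)$. At most $|\mathcal X|+2$ values of $U$ suffice to preserve $p(x|t)$, $H(X|Y,U,T=t)$ and $H(Y|U,T=t)-H(Z|U,T=t)$. The Markov chain and the right sides of (\ref{t1})--(\ref{t3}) are unchanged. The joint distributions now lie in a fixed compact set, and any limit point as $\epsilon\to0$ satisfies the Markov chain and (\ref{t1})--(\ref{t3}). This proves the converse.

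\section{The Achievability}\label{ach}
Fix $(T,U)$ and rates as in Theorem \ref{main}. We first make (\ref{t1}) and (\ref{t2}) equalities. For (\ref{t1}), raise $R_K$, which only makes (\ref{size}) harder to meet. For (\ref{t2}), take an independent finite-valued $S$ with
\[
H(S)=R_1+R_2-I(U;X|Y),
\]
and replace $X$ by $(X,S)$ and $U$ by $(U,S)$. Alice can produce $S^n$ from $\Omega$. The replacement adds $H(S)$ to $I(U;X|Y)$, and it preserves the Markov chain and the right sides of (\ref{t1}) and (\ref{t3}).

Put $r=R_1-I(T;X|Y)$, which is nonnegative by (\ref{t3}). The Markov chain gives
\begin{align*}
I(U;X|Y)&=I(T;X|Y)+I(U;X|Y,T),\\
I(U;X|Y,T)&=I(U;X|T)-I(U;Y|T),
\end{align*}
and the same identities with $Z$ in place of $Y$. The two equalities therefore become
\begin{align}
r+R_2&=I(U;X|Y,T),\label{bob}\\
r+R_K&=I(U;X|Z,T).\label{eve}
\end{align}

The scheme can be read from these equations. Alice selects sequences $T^n$ and $U^n$ and applies independent hashes to them:
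\begin{itemize}
\item The public message is a hash of $T^n$ of rate $I(T;X|Y)$, together with a hash of $U^n$ of rate $r$.
\item The secure message is a hash of $U^n$ of rate $R_2$. By (\ref{bob}), this is the rate that Bob still needs to find $U^n$.
\item The key is a hash of $U^n$ of rate $R_K$. By (\ref{eve}), this is the rate that Eve would still need to find $U^n$ if she were told $T^n$.
\end{itemize}
The appendix proves the decoding lemma and verifies (\ref{err})--(\ref{unif}) for this scheme.

\section{Discussions}
We first compare the argument with that of \cite{CK}. There, the cases $R_1\ge I(U;X|Y)$ and $R_1\le I(U;X|Y)$ are handled by different schemes. The first invokes the known result for a public link alone. The second reduces to $I(T;Y)\le I(T;Z)$, uses covering and packing estimates for each layer, and builds the key from three parts. Its secrecy rests on an equivocation lemma stated by analogy with \cite[Lemma 22.3]{EK}. In our scheme, the variable $S$ absorbs key distribution, so one code serves for all rates and the key is a single hash. Lemma \ref{race} replaces the covering, packing and equivocation estimates. Since it produces exactly i.i.d.\ sequences, the one multi-letter quantity that has to be evaluated is $I(U^n;X^n|Z^n)=nI(U;X|Z)$.

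The more general approaches use more machinery. The proof in \cite{BPS} joins a two-layer source code to a two-layer wiretap code through several stages of binning. The proof in \cite{Bunin} uses a likelihood encoder and two soft-covering lemmas. The method of \cite{YAG} needs an independence theorem for bin indices in addition to a decoding theorem, and then a comparison of two protocols in total variation. These methods apply to other models and can give stronger secrecy. We prove the per-symbol condition (\ref{leak}), which is the one in \cite{CK}.

\section{Conclusion}
We proved both directions of the Cao--Kang theorem for finite sources, a nearly uniform key and a sender who may randomize. Once the slack in the sum rate is absorbed into the source, the secure message is to Bob what the key is to Eve. For this reason, one decoding lemma suffices for the direct part.

\appendix
We use the following variant of the matching argument of \cite{LA}. Conditional probabilities of sequences denote products of single-letter ones. A ratio with denominator $0$ is $+\infty$, and ties are broken by a fixed rule.

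\begin{Lemma}\label{race}
Let $V\to A\to B$ be a Markov chain with finite alphabets, and let $(A^n,B^n)$ be i.i.d.\ copies of $(A,B)$. Independently of these, draw independent exponential variables $E_v$, $v\in\mathcal V^n$, of mean $1$. Set
\[
V^n=\argmin_{v}\frac{E_v}{p(v|A^n)}.
\]
\begin{enumerate}
\item[(a)] $(V^n,A^n,B^n)$ consists of i.i.d.\ copies of $(V,A,B)$.
\item[(b)] Let $h:\mathcal V^n\to\{0,1\}^\ell$ be a uniformly random function, independent of all the above, with $\ell\ge nI(V;A|B)+n^{2/3}$. Then the estimate
\[
\hat V^n=\argmin_{w:\,h(w)=h(V^n)}\frac{E_w}{p(w|B^n)}
\]
satisfies $\Pr\{\hat V^n\ne V^n\}\to0$ as $n\to\infty$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Condition on $(A^n,B^n)=(a,b)$, and write $p_v=p(v|a)$ and $q_v=p(v|b)$. Fix $v$ with $p_v>0$; then $q_v\ge p(a|b)p_v>0$. The variable $\tau=E_v/p_v$ has density $p_ve^{-p_vs}$ for $s>0$. Given $\tau=s$, the sequence $v$ is selected when $E_w>sp_w$ for all $w\ne v$, which has probability $e^{-s(1-p_v)}$. Hence
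\begin{equation}
\Pr\{V^n=v,\ \tau\in ds\}=p_v\,e^{-s}\,ds.\label{dens}
\end{equation}
Integrating over $s$ proves (a).

Now condition also on $V^n=v$ and $\tau=s$. By memorylessness, each $E_w$ with $w\ne v$ is $sp_w$ plus an exponential variable of mean $1$, so its density is at most $1$. An error requires some $w\ne v$ with
\[
h(w)=h(v)\quad\text{and}\quad E_w\le s\,q_w\,p_v/q_v.
\]
By the union bound and $\sum_wq_w=1$, this has probability at most $2^{-\ell}s\,p_v/q_v$. By (\ref{dens}), $\tau$ has mean $1$ given $V^n=v$. Averaging over $\tau$ and then over $(v,a,b)$ gives
\begin{gather*}
\Pr\{\hat V^n\ne V^n\}\le\mathbb E\min\{1,2^{\Lambda-\ell}\},\\
\text{where}\quad\Lambda=\sum_{i=1}^n\log\frac{p(V_i|A_i)}{p(V_i|B_i)}.
\end{gather*}
By (a), $\Lambda$ has mean $n[H(V|B)-H(V|A)]=nI(V;A|B)$ and variance $O(n)$. By Chebyshev's inequality, $\Lambda-\ell\le-\frac12n^{2/3}$ with probability tending to $1$. This proves (b).
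\end{proof}

We now construct the code for the normalized source and rates of Section \ref{ach}. A \emph{hash of rate} $\rho\ge0$ is a uniformly random function with $\lceil n\rho+n^{2/3}\rceil$ output bits.

\emph{Codebook generation}: Draw the following objects independently of each other and of the sources, and call the collection $C$.
\begin{enumerate}
\item Exponential variables $E_t$, $t\in\mathcal T^n$, and $E'_u$, $u\in\mathcal U^n$, of mean $1$.
\item Hashes $\phi_Y$ and $\phi_Z$ on $\mathcal T^n$, of rates $I(T;X|Y)$ and $I(T;X|Z)$. The second is used only in the analysis.
\item Hashes $\psi_1$, $\psi_2$ and $\psi_K$ on $\mathcal U^n$, of rates $r$, $R_2$ and $R_K$.
\end{enumerate}

\emph{Encoding}: Alice computes
\[
T^n=\argmin_t\frac{E_t}{p(t|X^n)},\quad
U^n=\argmin_u\frac{E'_u}{p(u|X^n,T^n)}.
\]
With $G=\psi_1(U^n)$, she sets
\[
M_1=(\phi_Y(T^n),G),\quad M_2=\psi_2(U^n),\quad K=\psi_K(U^n).
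\]
These have $nR_1+o(n)$, $nR_2+o(n)$ and $nR_K+o(n)$ bits, so (\ref{size}) and (\ref{links}) hold for large $n$. Apply Lemma \ref{race}(a) with $B=(Y,Z)$, first to $V=T$, $A=X$, and then to $V=U$, $A=(X,T)$. It shows that, averaged over $C$, the tuple $(T^n,U^n,X^n,Y^n,Z^n)$ is i.i.d.\ with the prescribed distribution.

\emph{Decoding}: Apply Lemma \ref{race}(b) to each row of the following table. The hashes are long enough by definition in rows 1 and 3, by (\ref{bob}) in row 2, and by (\ref{eve}) in row 4.
\[
\begin{array}{c|ccccc}
 &V&A&B&h&I(V;A|B)\\ \hline
1&T&X&Y&\phi_Y&I(T;X|Y)\\
2&U&(X,T)&(Y,T)&(\psi_1,\psi_2)&r+R_2\\
3&T&X&Z&\phi_Z&I(T;X|Z)\\
4&U&(X,T)&(Z,T)&(\psi_1,\psi_K)&r+R_K
\end{array}
\]
Bob decodes $T^n$ by row 1, uses the result to decode $U^n$ by row 2, and applies $\psi_K$. By the union bound, $\Pr\{\hat K\ne K\}\to0$.

\emph{Key leakage rate}: By row 3, $T^n$ can be decoded from $(Z^n,C)$ and $nI(T;X|Z)+o(n)$ further bits. By row 4, $U^n$ can be decoded from $(Z^n,T^n,G,K,C)$. Fano's inequality therefore gives
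\begin{align}
H(T^n|Z^n,C)&\le nI(T;X|Z)+o(n),\label{f1}\\
H(U^n|Z^n,T^n,G,K,C)&=o(n).\label{f2}
\end{align}
It follows that
\begin{align}
n&I(U;X|Z)=I(U^n;X^n|Z^n)\nonumber\\
&\le I(U^n;X^n|Z^n,C)\label{s1}\\
&\le H(T^n,G,K,U^n|Z^n,C)\nonumber\\
&\le H(T^n|Z^n,C)+H(G)+H(K|Z^n,T^n,G,C)\nonumber\\
&\quad+H(U^n|Z^n,T^n,G,K,C)\nonumber\\
&\le nI(T;X|Z)+nr+H(K|Z^n,M_1,C)+o(n),\label{s2}
\end{align}
where (\ref{s1}) holds because $I(C;X^n|Z^n)=0$; and (\ref{s2}) uses (\ref{f1}), (\ref{f2}), the length of $G$, and the fact that $M_1$ is a function of $(T^n,G,C)$. By (\ref{eve}), $I(U;X|Z)-I(T;X|Z)-r=R_K$. Hence
\begin{equation}
\log J-H(K|Z^n,M_1,C)=o(n).\label{s3}
\end{equation}

It remains to fix the codebook. The quantity
\[
\Pr\{\hat K\ne K|C=c\}+\tfrac1n\big[\log J-H(K|Z^n,M_1,C=c)\big]
\]
has mean tending to $0$, by the decoding step and (\ref{s3}). For every large $n$, it is thus at most $\epsilon$ for some $c$. Fixing $C=c$ leaves the distribution of the sources unchanged. For the resulting code, the bracket equals
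\[
[\log J-H(K)]+I(K;Z^n,M_1),
\]
a sum of two nonnegative terms. So (\ref{err}), (\ref{leak}) and (\ref{unif}) all hold, and Theorem \ref{main} is proved.

\end{document}
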